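# Identifying Conditional Causal Effects over Long Time Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian's procedure for identifying conditional causal effects takes time polynomial in the number of variables. In a time series this number grows with the horizon, and the past may be unbounded. For graphs with $w$ variables per step and lags at most $L$, we give a complete identifiability test whose running time is $2^{O(wL)}$ times a polynomial in the input length, with all times written in binary. The dependence on the horizon is thus polylogarithmic. For explicitly listed queries the exponential factor disappears when the c-components are finite. In general the problem is PSPACE-complete. We also answer a question of Jahn, Karnik and Schulman by showing that $2^{(1+o(1))wL}$ steps of the past determine identifiability, and that this exponent is optimal.

## 1 Introduction

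We study when the effect $P_t(s|c)$ of actions $T$ on outcomes $S$, given covariates $C$, is determined by a causal graph with hidden variables and the observed distribution. Such effects arise in evaluating sequential plans, where the same variables are recorded repeatedly, treatment may last many steps, and $C$ may contain the whole history of a covariate.

[Tian, 2004], building on [Tian and Pearl, 2003], gave a procedure for this problem that is polynomial in the number of variables. Completeness was settled by [Huang and Valtorta, 2006, Shpitser and Pearl, 2006a] for unconditional effects and by [Shpitser and Pearl, 2006b] for conditional ones. [Kivva et al., 2023] treated conditional effects under explicit positivity and with experimental inputs. All these algorithms inspect the entire graph, so a time series must first be unrolled.

For time series, [Blondel et al., 2017, Blondel, 2023] developed algorithms for confounding of finite time span. The closest work to ours is [Jahn et al., 2025], which allows arbitrary periodic graphs and studies unconditional effects. Write $k=wL$. They proved that only $L2^k(k+1)^{2k+2}$ steps before the first action need to be inspected. They also proved that if an effect is unidentifiable at some lag between action and outcome, then it is unidentifiable at a lag no larger than the same bound. Their lower bound is linear in $w$, and they asked whether the upper bound can be improved.

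We show that identifiability of conditional effects can be decided without unrolling, and we determine the growth of both quantities above. In the table, $h$ is the time span of the query, $\ell$ is the input length with times in binary, and asymptotics are for $w\to\infty$.

| Worst case | [Jahn et al., 2025], $C=\emptyset$ | This paper |
|---|---|---|
| Time for one query | $2^{O(k\log k)}\mathrm{poly}(\ell,h)$ | $2^{O(k)}\mathrm{poly}(\ell)$, and also $2^{(1+o(1))k}\mathrm{poly}(\ell,h)$ |
| Steps of the past needed | at most $2^{O(k\log k)}$ | $2^{(1+o(1))k}$, tight |
| First unidentifiable lag, $C=\emptyset$ | between $\Omega(w)$ and $2^{O(k\log k)}$ | $2^{O(\sqrt{k\log k})}$, tight for fixed $L$ |
| First unidentifiable lag, any $C$ | not treated | $2^{\Theta(k)}$ |

The main result is Theorem 2. Its polynomial-time part contains the decision problem of [Tian, 2004] as the case of one time step. What we accelerate is the decision. For an identifiable effect the expression is still Tian's, and its written length can grow with the horizon.

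Section 2 formulates the problem, and Section 3 recasts the known criterion in the form we need. Section 4 bounds the relevant past, Section 5 gives the algorithm, and Section 6 treats long lags. Section 7 proves the lower bounds, and Section 8 lists open questions.

## 2 Notation, Definitions, and Problem Formulation

A *causal graph* has observed variables $V$, an acyclic set of arrows, and bidirected edges. A *model* places an independent hidden variable on each bidirected edge. It gives each $V_i$ a finite domain and a distribution $P(v_i|pa_i,u^i)$ given its observed and hidden parents. The action $do(t)$ yields

$$P_t(v\setminus t)=\sum_u P(u)\prod_{V_i\notin T}P(v_i|pa_i,u^i).$$

**Definition 1 (Identifiability)** *For disjoint sets $T,S,C$, the effect $P_t(s|c)$ is* identifiable *if any two models with the same positive $P(v)$ agree on it.*

**Definition 2 (Periodic graph)** [Jahn et al., 2025] *A periodic graph $G$ of width $w$ and latency $L\ge1$ has variables $V^i_\tau$, for $1\le i\le w$ and $\tau\in\mathbb Z$. Its edges are invariant under shifts of $\tau$ and join variables at most $L$ steps apart. Its arrows form no cycle and never point backward in time.*

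The variables with a given $i$ form a *series*, and those with a given $\tau$ form a *layer*. As in [Jahn et al., 2025], only the graph is periodic, and mechanisms may change with time. Throughout, $k=wL$.

In a *query*, $T$ and $S$ lie in layers $0,\dots,h$, and $C$ lies in layers up to $h$. Each series belongs to $C$ either at all negative times or at none. The process starts at time $-n$, and we ask about identifiability in the induced subgraph $G_n$ on layers $-n,\dots,h$, with $C$ restricted to it. For $n=\infty$, identifiable means identifiable in every $G_n$.

The input lists the edges up to shift, the value $n$, and the sets $T,S,C$ as unions of time intervals within series. Times are written in binary, and $\ell$ denotes the input length.

## 3 C-components and Certificates of Unidentifiability

This section restates known results. Consider first a finite graph. Call a set *connected* if it is connected by the bidirected edges inside it. The maximal connected subsets of a set are its *c-components*.

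Let $D$ consist of the variables with a directed path to $S\cup C$ that avoids $T$, including $S\cup C$ itself. Let $D^1,D^2,\dots$ be its c-components. Call $D^i$ *obstructed* if there is a connected set $H\supsetneq D^i$ in which every variable of $H\setminus D^i$ has a child in $H$. This is exactly when the routine Identify of [Tian and Pearl, 2003] fails: it never discards a member of such an $H$, and when it fails its current set is one. Write $Q[A]=P_{v\setminus a}(a)$, a function of $A$ and its parents. We use two facts.

**Fact 1** [Tian and Pearl, 2003, Huang and Valtorta, 2006, Shpitser and Pearl, 2006a] *We have*

$$P_t(s,c)=\sum_{d\setminus(s\cup c)}\prod_iQ[D^i].\tag{1}$$

*If $D^i$ is unobstructed, Identify computes $Q[D^i]$ from $P(v)$. The effect $P_t(s,c)$ is identifiable if and only if no $D^i$ is obstructed.*

**Fact 2** [Shpitser and Pearl, 2006b, Kivva et al., 2023] *Suppose that every $Z\in C$ is d-connected to $S$ given $T\cup C\setminus\{Z\}$, after deleting the edges into $T$ and the arrows out of $Z$. Then $P_t(s|c)$ is identifiable if and only if $P_t(s,c)$ is.*

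Let $J$ be the undirected graph on $D$ formed by the bidirected edges and by the arrows whose tail is not in $C$.

**Definition 3 (Certificate)** *A certificate is a triple $(R,H,K)$ of finite sets such that*

1. *$R\subseteq D\cap H$, and both $R$ and $H$ are connected;*
2. *$H$ meets $T$, and every variable of $H\setminus R$ has a child in $H$;*
3. *$K\subseteq D$ induces a connected subgraph of $J$ and meets both $R$ and $S$.*

By acyclicity, every variable of $H$ has a directed path to $R$ inside $H$.

**Lemma 1** *$P_t(s|c)$ is identifiable if and only if there is no certificate.*

*Proof.* Let $D^*$ be the union of the components of $J$ that meet $S$. Each $D^i$ lies inside or outside $D^*$.

A certificate exists exactly when some $D^i\subseteq D^*$ is obstructed. Given a certificate, the c-component $D^i\supseteq R$ lies in $D^*$ and is obstructed by $H\cup D^i$. Conversely, a set $H$ obstructing $D^i$ contains a variable outside $D$, by maximality of $D^i$. The directed path in $H$ from this variable to $D^i$ must meet $T$. So we can take $R=D^i$ and let $K$ be a path in $J$ from $R$ to $S$.

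In Eq. (1), the factors inside $D^*$ and those outside share only variables of $T\cup C$, and those outside do not involve $S$. They cancel on conditioning, as in [Tian, 2004]:

$$P_t(s|c)=\frac{\sum_{d^*\setminus(s\cup c)}\prod_{D^i\subseteq D^*}Q[D^i]}{\sum_{d^*\setminus c}\prod_{D^i\subseteq D^*}Q[D^i]}.\tag{2}$$

This proves identifiability when there is no certificate.

For the converse, put $C'=C\cap D^*$ and $T'=T\cup(C\setminus D^*)$. Every variable of $D^*$ reaches $S\cup C'$ along arrows of $J$, and all parents of $D^*$ lie in $D^*\cup T'$. Hence the set $D$ of the query $P_{t'}(s|c')$ is $D^*$, and Eq. (2) gives $P_t(s|c)=P_{t'}(s|c')$.

Each $Z\in C'$ has a path in $J$ to $S$. This path uses no arrow out of $C$, so its interior members of $C$ are colliders. All its variables remain ancestors of $S\cup C'$ after the deletions in Fact 2. Moralizing bypasses the colliders, so $Z$ is d-connected to $S$ as Fact 2 requires. Thus, if the effect is identifiable, so is $P_{t'}(s,c')$. By Fact 1, no $D^i\subseteq D^*$ is obstructed. ∎

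For a periodic graph, define $D$, $J$ and certificates in the infinite graph. Since no arrow points backward, their versions for $G_n$ are obtained by restriction. So the effect is unidentifiable in $G_n$ exactly when some certificate lies in layers $\ge-n$.

For example, take series $X,Y,A,B$ with the edges

$$\begin{gathered}A_\tau\to B_\tau\to X_\tau\to Y_\tau,\qquad B_\tau\to B_{\tau+1},\\ Y_\tau\leftrightarrow A_\tau\leftrightarrow A_{\tau+1},\qquad X_\tau\leftrightarrow B_\tau\leftrightarrow B_{\tau+1}.\end{gathered}\tag{3}$$

Add a series $Z$ with $A_\tau\leftrightarrow Z_\tau\leftrightarrow B_\tau$ and $Z_\tau\to X_{\tau+1}$. For $P_{x_0}(y_0)$ we have $D=\{Y_0\}$, and $H$ must join $Y_0$ to $X_0$ through some $Z_\tau$. Only $Z_{-1}$ is an ancestor of $Y_0$. The effect is therefore identifiable in $G_0$ but not in $G_1$. We next ask how far back such a bridge can first appear.

## 4 Bounding the Relevant Past

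For $d\ge0$, the *window* $W_d$ consists of the $k$ variables in layers $-d,\dots,-d+L-1$. Layers before $-d$ are *behind* it. An edge with one end behind $W_d$ has its other end in or behind $W_d$. We write $D_d$ for $D\cap W_d$, viewed as a Boolean row vector indexed by the $k$ positions of a window, and similarly $R_d$. Configurations at different depths are compared after shifting.

Let $\lambda(r)$ be the largest least common multiple of positive integers with sum at most $r$. Then $\ln\lambda(r)\sim\sqrt{r\ln r}$ [Landau, 1903]. The powers of an $r\times r$ Boolean matrix are periodic from exponent $(r-1)^2+1$ on, with period at most $\lambda(r)$ [Schwarz, 1970]. So a Boolean matrix of order at most $k+1$ has at most

$$\pi=k^2+1+\lambda(k+1)=2^{O(\sqrt{k\log k})}$$

distinct powers, counting the zeroth.

**Lemma 2** *As $d$ ranges over the nonnegative integers, the following hold.*

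*(i) $D_d$ determines $D$ behind $W_d$, and takes at most $\pi$ values.*

*(ii) Let $R$ be a c-component of $D$ that meets layers $\ge0$. Then $(D_d,R_d)$ determines $R$ behind $W_d$, and takes at most $\pi^2$ values.*

*(iii) Let $\Lambda_d$ be the relation on $D_d$ of lying in the same c-component of $D$. Then $(D_d,\Lambda_d)$ determines $(D_{d+1},\Lambda_{d+1})$, and takes at most $2\pi^2$ values.*

*Proof.* A variable in layer $-d-1$ is in $D$ exactly when it has a directed path within that layer to a member of $C$ or to a parent of $D_d$. Hence $(D_{d+1},1)=(D_d,1)M$ for a fixed Boolean matrix $M$. This proves (i).

Let $\Gamma_d$ be the bidirected graph on the part of $D$ in or behind $W_d$. It is determined by $D_d$. A variable of $\Gamma_d$ is in $R$ exactly when it is joined to $R_d$ in $\Gamma_d$. Two variables of $\Gamma_d$ share a c-component of $D$ exactly when they are joined in $\Gamma_d$ to each other or to a pair in $\Lambda_d$. This proves the determination claims.

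Fix a value of $D_d$ that occurs more than once. It occurs exactly at depths $e,e+p,e+2p,\dots$, for some $e,p$. Let the Boolean matrix $N$ record which positions of $D_e$ are joined in $\Gamma_e$ to which positions of $D_{e+p}$. Let $N'$ record the same for two positions of $D_{e+p}$. By induction on $j$,

$$R_{e+jp}=R_eN^j,\qquad \Lambda_{e+jp}=(N^j)^{\top}\Lambda_eN^j\ \vee\ \bigvee_{i<j}(N^i)^{\top}N'N^i.$$

The first sequence takes at most $\pi$ values. In the second, the union over $i<j$ is constant for $j\ge\pi$, so there are at most $2\pi$ values. Summing over the values of $D_d$ completes the proof. ∎

[Jahn et al., 2025] shorten an obstruction by finding two layers with the same connectivity partition, so their bound counts all partitions. We use partitions too, but arrange that they can only become coarser. A partition of $k$ points does so fewer than $k$ times.

**Lemma 3** *(i) If two variables in layers $\ge-d$ are joined by a bidirected path in $D$, then they are joined by one in layers $\ge-d-k\pi$. The same holds for paths in $J$.*

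*(ii) Let $R$ be as in Lemma 2(ii). Let $H$ be a finite connected set that meets layers $\ge0$, and in which every variable outside $R$ has a child in $H$. Then some set $H'$ with the same properties agrees with $H$ on layers $\ge0$ and lies in layers $\ge-k2^k\pi^2$.*

*Proof.* (i) Consider the edges in $D$, of the kind in question, whose earlier end lies in the $j$ layers immediately behind $W_d$. Let $\Pi_j(d)$ be the partition of $D_d$ by connectivity through these edges. It depends on $d$ only through $D_d$, and it can only coarsen as $j$ grows. Moreover, $\Pi_{j+1}(d)$ is obtained from $D_d$ and $\Pi_j(d+1)$ by a rule independent of $j$.

Fewer than $k\pi$ coarsenings are possible in total. So for some $j<k\pi$ we have $\Pi_j=\Pi_{j+1}$ at every depth, and nothing changes afterwards. Each excursion of a path behind $W_d$ can therefore be replaced by one that uses at most $j$ layers.

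(ii) Let $F\subseteq W_d$. A *$j$-extension* of $F$ is a set $E$ in the $j$ layers immediately behind $W_d$ such that

- every variable of $E\setminus R$ has a child in $E\cup F$;
- every variable of $E$ is joined to $F$ by a bidirected path in $E\cup F$.

A union of $j$-extensions is a $j$-extension, so there is a largest one, $E$. Let $\Pi_j(d,F)$ partition $F$ according to the c-components of $E\cup F$. It can only coarsen as $j$ grows. By Lemma 2 it depends on $(d,F)$ only through $(D_d,R_d,F)$, which takes at most $2^k\pi^2$ values. Hence $\Pi_j=\Pi_{j+1}$ on all arguments, for some $j<k2^k\pi^2$.

We claim that this forces $\Pi_{j+1}=\Pi_{j+2}$. Let $E$ be the largest $(j+2)$-extension of $F$. Let $E_1$ be its part in layer $-d-1$, and put $F'=(F\cup E_1)\cap W_{d+1}$. Then $E\setminus E_1$ is a $(j+1)$-extension of $F'$. By hypothesis, the largest $j$-extension $E'$ of $F'$ joins every pair in $F'$ that $E\setminus E_1$ joins. Replacing $E\setminus E_1$ by $E'$ thus preserves all connections among $F\cup E_1$, and it removes no child of $E_1$. So $E_1\cup E'$ is a $(j+1)$-extension of $F$ that joins every pair in $F$ that $E$ joins. This proves the claim, and by induction the partitions are constant from $j$ on.

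The part of $H$ behind $W_0$ is an extension of $H\cap W_0$. Replacing it by the largest $j$-extension gives $H'$. ∎

**Theorem 1** *Let*

$$\beta=k2^k\pi^2+k\pi=2^{k+O(\sqrt{k\log k})}.$$

*For every query and every $n\ge\beta$, including $n=\infty$, the effect $P_t(s|c)$ is identifiable with start time $-n$ if and only if it is identifiable in $G_\beta$.*

*Proof.* We must turn any certificate $(R^0,H,K)$ into one in layers $\ge-\beta$. Following children in $H$ from a member of $T$ leads to some $r\in R^0$ in a layer $\ge0$. Let $R$ be the c-component of $D$ containing $R^0$, and take $H'$ from Lemma 3(ii). It contains $r$ and meets $T$.

By Lemma 3(i), every variable of $H'\cap R$ is joined to $r$ by a bidirected path in $D$ within layers $\ge-\beta$. Let $R'$ be the union of these paths. Also $r$ is joined to $S$ in $J$, so Lemma 3(i) supplies such a path $K'$ in layers $\ge-k\pi$. Then $(R',H'\cup R',K')$ is the required certificate. ∎

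## 5 Identifying Conditional Causal Effects without Unrolling

Theorem 1 leaves the layers $0,\dots,h$, whose number can be exponential in $\ell$. We cross them by repeated squaring. To express connectivity by matrix products we use the parity idea of [Cygan et al., 2011]. Keeping only a basis of partial solutions follows [Bodlaender et al., 2015].

Mark three variables of a certificate: $r\in R\cap K$, $x\in H\cap T$ and $y\in K\cap S$. A *letter* states, for one layer, which variables belong to $D,R,H,K$ and which carry marks. A sequence of letters describes a marked certificate exactly when $R,H,K$ are connected as required and the following local conditions hold.

- A variable is in $D$ if and only if it is not in $T$ and it either lies in $S\cup C$ or has a child in $D$. By acyclicity this forces the correct $D$.
- $R\subseteq D\cap H$, $K\subseteq D$, and every variable of $H\setminus R$ has a child in $H$.
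- Each mark occurs once, in the prescribed set.

A *coloring* assigns one bit to each variable of $R$, a second to each variable of $H$, and a third to each variable of $K$. Each bit must be constant along the edges that define connectivity of its set, and all three bits of $r$ must be zero. If the three sets have $c_R,c_H,c_K$ components, the number of colorings is

$$2^{(c_R-1)+(c_H-1)+(c_K-1)}.\tag{4}$$

This is odd exactly when all three sets are connected.

Read the layers from $h$ down to $-n$. A *state* records four membership bits and three color bits for each variable in the last $L$ layers read, with unused bits zero. It also records which marks have occurred. There are at most $2^{7k+3}$ states.

The *role pattern* $\rho$ of a layer lists its members of $T$, $S$ and $C$. For a letter $\alpha$, define a matrix $M_{\rho,\alpha}$ over $\mathbb F_2$, indexed by states. Its $(\sigma,\sigma')$ entry is 1 when $\sigma'$ arises from $\sigma$ by reading a colored layer with letter $\alpha$, no mark is repeated, and all conditions for that layer hold. These include the color conditions on edges whose earlier end lies in the layer. Only $\rho$, $\alpha$ and the two states are needed to check them.

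Let the row vector $\mathbf a$ indicate the all-zero state. Let the column vector $\mathbf b$ indicate the states in which all marks have occurred. State sequences correspond one-to-one to colorings, so by Eq. (4),

$$\mathbf a\,M_{\rho_h,\alpha_h}\cdots M_{\rho_{-n},\alpha_{-n}}\,\mathbf b=1\tag{5}$$

exactly when the letters describe a marked certificate.

Let $\mathcal L_\rho$ be the span of the matrices $M_{\rho,\alpha}$ over all $\alpha$. Define the product of two spaces of matrices as the span of the pairwise products. This operation is associative, and it can be computed from bases by Gaussian elimination.

**Algorithm 1 (Testing $P_t(s|c)$)**

INPUT: a periodic graph, a query, and $n$.
OUTPUT: IDENTIFIABLE or FAIL.

*Phase 1.* Replace $n$ by $\min(n,\beta)$. Divide layers $h,\dots,-n$ into maximal runs with constant role pattern.

*Phase 2.* For each run, with pattern $\rho$ and length $m$, compute $\mathcal L_\rho^m$ by repeated squaring.

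*Phase 3.* Multiply these spaces in order, obtaining $\mathcal L$.

*Phase 4.* If $\mathbf aM\mathbf b=1$ for some basis matrix $M$ of $\mathcal L$, output FAIL. Otherwise output IDENTIFIABLE. In that case Eq. (2), applied to the original graph, gives the effect (in each $G_n$, if $n=\infty$).

**Theorem 2** *Identifiability of $P_t(s|c)$ in a periodic graph, with $n$ finite or infinite, can be decided deterministically within each of the following bounds:*

*(i) time $2^{O(k)}\mathrm{poly}(\ell)$, by Algorithm 1;*

*(ii) time $2^{k+O(\sqrt{k\log k})}\mathrm{poly}(\ell,h)$;*

*(iii) space $\mathrm{poly}(k,\ell)$;*

*(iv) time $\mathrm{poly}(k,\ell)$, if all c-components of $G$ are finite and $T,S,C$ are finite sets listed explicitly.*

*Proof.* By Theorem 1 we may assume $n\le\beta$.

(i) The space $\mathcal L$ is spanned by the matrix products in Eq. (5). A linear functional vanishes on all of them exactly when it vanishes on a basis of $\mathcal L$. So the algorithm outputs FAIL exactly when a certificate exists. There are $O(\ell)$ runs, each of length $2^{O(\ell+k)}$, and one product of spaces costs $2^{O(k)}$.

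(ii) Unroll $G_n$, which has $m=O(k^2(\beta+h))$ variables and edges. Compute $D$, its c-components and $D^*$ in linear time. An obstructed c-component contains a descendant of $T$, so at most $w(h+1)$ of them need testing.

To test $D^i$, start with all variables. Repeatedly delete a variable outside $D^i$ that has no remaining child, or no remaining bidirected path to $D^i$. No member of an obstructing set is ever deleted, and the final set obstructs $D^i$ unless it equals $D^i$.

Maintain child counts and a queue that initially holds all deletable variables. After each deletion, update the counts of the parents, test each former bidirected neighbor for connection to $D^i$, and queue any variable found deletable. Every component cut off from $D^i$ then always contains a queued variable. This takes $O(m)$ edge updates and connectivity queries, each of amortized cost $O(\log^2m)$ [Holm et al., 2001].

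(iii) Guess the letters one layer at a time and check the local conditions. For each of $R,H,K$, store the partition of its current window by connectivity in the layers read. Also count the components that have left the window, rejecting if there are two. Accept if each set ends with exactly one component in total. With a binary layer counter this uses polynomial space, and [Savitch, 1970] removes the nondeterminism.

(iv) A c-component of $G$ containing two variables of one series is invariant under a nonzero shift, and hence infinite. So each has at most $w$ variables. Let $Z$ be the union of $S$, $C$ and the c-components of $G_n$ that meet $T$. It has polynomial size and contains every obstructing set. It suffices to compute $D\cap Z$ and the connections in $J$ among its members.

For $z\in Z$, let $a(z)$ contain $z$ and all variables with a directed path to $z$ that meets $Z$ only at $z$. Write $z\Rightarrow z'$ if $z$ has a child in $a(z')$. Write $z\sim z'$ if $a(z)$ and $a(z')$ intersect or are joined by a bidirected edge.

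The relation $\Rightarrow$ determines $D\cap Z$. The sets $a(z)$ with $z\in D\cap Z$ cover $D$, and each is connected in $J$. An arrow of $J$ with tail outside $Z$ lies within one of them. Therefore connectivity in $J$ on $D\cap Z$ is generated by $\sim$ and by the pairs $z\Rightarrow z'$ with $z\notin C$.

To compute these relations, follow each $a(z)$ backward through windows of $L+1$ layers, which have at most $2k$ positions. One step takes polynomial time. Across a stretch of layers disjoint from $Z$, each step multiplies by the same Boolean matrix, so repeated squaring crosses the stretch. This gives $\Rightarrow$.

A witness for $z\sim z'$ is visible in a single window. Within a stretch, finding the first such window is a shortest-path problem on pairs of positions. So only the first $(2k)^2$ windows of each stretch need to be inspected. ∎

Every finite causal graph is one layer of a periodic graph with no edges between layers. Part (iv) therefore includes the polynomial-time decision for ordinary graphs.

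## 6 Effects at Long Lags

Suppose that a query has an early part, consisting of $T$ and some of $C$, and a strictly later part, consisting of $S$ and the rest of $C$. Move the later part $\Delta\ge0$ steps into the future, keeping the early part and the start time fixed. The *first unidentifiable lag* is the least $\Delta$ for which the resulting effect is unidentifiable, if there is one.

**Theorem 3** *The first unidentifiable lag, if it exists, is less than $2^{7k+3}$. If $C=\emptyset$, it is less than $k\pi+2\pi^2=2^{O(\sqrt{k\log k})}$.*

*Proof.* By Theorem 1 we may take $n$ finite. The first bound uses the dimension argument for weighted automata [Schützenberger, 1961]. Let $\mathcal L_0$ be the space for a layer with no query variables. By Eq. (5), there are a space $\mathcal A$ of row vectors and a space $\mathcal B$ of column vectors, both independent of $\Delta$, such that lag $\Delta$ is unidentifiable exactly when $\mathcal A\mathcal L_0^\Delta\mathcal B\ne0$.

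The increasing spaces $\mathcal A_j=\sum_{i\le j}\mathcal A\mathcal L_0^i$ satisfy $\mathcal A_{j+1}=\mathcal A+\mathcal A_j\mathcal L_0$. They are therefore constant from some $j<2^{7k+3}$ on, which gives the bound.

Now let $C=\emptyset$, so that $D^*=D$. Shift the origin so that $S$ starts in layer 0. Then $T$ and the start time lie before $-\Delta$. Let $\widehat D$ be the set of all ancestors of $S$ in the infinite graph. Lemmas 2 and 3 apply to $\widehat D$, since it is the set $D$ of a query with no actions. Write $\widehat\Lambda_d$ for its relations. The set $D$ of the actual query is contained in $\widehat D$ and agrees with it on layers $\ge-\Delta$.

Suppose $\Delta=d+k\pi$ with $d\ge0$. By Lemma 3(i), two variables in layers $\ge-d$ share a c-component of $D$ if and only if they share one of $\widehat D$.

Let $H$ obstruct $D^i$. It is a connected subset of $\widehat D$. A variable of $H$ in layers $\ge-d$ has a descendant in $D^i$ in those layers, and so by the preceding paragraph it belongs to $D^i$. Thus $H\setminus D^i$ lies behind $W_d$.

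It follows that the existence of an obstruction depends only on the part of $D$ in or behind $W_d$, together with its partition by the c-components of $D$. Since $T$ and the start time have fixed positions relative to $W_d$, these data are determined by $(\widehat D_d,\widehat\Lambda_d)$. By Lemma 2(iii), every value of this pair already occurs for some $d<2\pi^2$. ∎

## 7 Lower Bounds

We extend the example in Eq. (3) so that the bridge $Z$ becomes available only at the end of a computation running backward in time. Encoding space-bounded computations in periodic instances goes back to [Orlin, 1981].

A *network* is a finite set of gates $g$ with Boolean signals $g(d)$, all zero for $d<0$. There are three kinds of gate:

- a single *pulse* $X$, with $X(d)=1$ only for $d=0$;
- OR gates, $g(d)=\bigvee_i g^i(d-\delta_i)$, with any number of terms and $0\le\delta_i\le L$;
- AND gates, $g(d)=g'(d)\wedge g''(d)$.

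Dependencies of delay zero must be acyclic. One OR gate $Z$ is the output.

**Lemma 4** *From a network with $m$ gates one can construct, in polynomial time, periodic graphs $G'$ and $G''$ of latency $L$ and width at most $m+6$ with the following properties.*

*(i) $P_{x_0}(y_0)$ is unidentifiable in $G'_n$ if and only if $Z(d)=1$ for some $d\le n$.*

*(ii) For every $n$ and every $h\ge1$, the effect $P_{x'_0}(y_h|y'_0)$ is unidentifiable in $G''_n$ if and only if $Z(h)=1$.*

*Proof.* Use one series for each gate, the series $Y,A,B$, and the edges of Eq. (3). For an OR gate add $g_\tau\leftrightarrow B_\tau$ and the arrows $g_\tau\to g^i_{\tau+\delta_i}$. For an AND gate add $g_\tau\leftrightarrow g'_\tau$ and $g_\tau\to g''_\tau$.

To obtain $G'$, add $Z_\tau\leftrightarrow A_\tau$. To obtain $G''$, add instead three series $I,X',Y'$ with

$$I_\tau\to X'_\tau\to Y'_\tau,\qquad Y'_\tau\leftrightarrow A_\tau\leftrightarrow I_\tau\leftrightarrow B_\tau,\qquad X'_\tau\leftrightarrow Z_\tau.$$

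Put $h=0$ in case (i). Call a gate variable $g_\tau$ *true* if $g(h-\tau)=1$.

Suppose that $(R,H,K)$ is a certificate. In case (i), $R=D=\{Y_0\}$. In case (ii), $H$ contains $X'_0$ and its only child $Y'_0$, which is childless and hence in $R$. No variable of the series $I$ or $X'$ is in $D$. So $R$ lies in the c-component of $D$ formed by $Y'_0$, $Y_h$ and the $A_\tau$. In both cases $R$ contains no gate variable.

We show by induction, in the order of evaluation, that every gate variable in $H$ is true.

- If $X_\tau\in H$, then its only child $Y_\tau$ is in $H$. Being childless, $Y_\tau$ is in $R$, so $\tau=h$.
- An OR variable in $H$ has a child in $H$, which is one of its inputs.
- An AND variable $g_\tau\in H$ has its only child $g''_\tau$ in $H$. Deleting $g_\tau\leftrightarrow g'_\tau$ would leave $g_\tau$ in a c-component consisting only of AND variables. Since $H$ is connected and contains $R$, it also contains $g'_\tau$.

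In case (i), a bidirected path in $H$ from $Y_0$ to $X_0$ must contain some $Z_\tau$. In case (ii), $Z_0$ is the only bidirected neighbor of $X'_0$, so $Z_0\in H$. This proves the "only if" statements.

Conversely, let $H$ contain $Y_h$ and all $A_\tau$, $B_\tau$ and true gate variables in layers $-n,\dots,h$. In case (i), take $R=K=\{Y_0\}$. In case (ii), add $I_0,X'_0,Y'_0$ to $H$, and let $R=K$ consist of $Y'_0$, $Y_h$ and the $A_\tau$.

Every variable of $H\setminus R$ has a child in $H$. Every true gate variable is joined in $H$ to the chain $B$. In case (i), a true $Z_\tau$ joins the chains $A$ and $B$. In case (ii), $I_0$ joins them, and the true variable $Z_0$ attaches $X'_0$. So we have a certificate. ∎

A *ring machine* has $q\ge4$ states and a circular tape of $m$ cells, initially blank. At step $d=0,1,\dots$ it reads cell $d\bmod m$, overwrites it, and changes state, all deterministically.

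**Lemma 5** *Fix $b\ge2$. For a ring machine with at most $\binom b{\lfloor b/2\rfloor}$ tape symbols, there is a network with*

$$(b+1)\lceil m/L\rceil+O_b(\sqrt q\log q)$$

*gates in which $Z(d)=1$ exactly when the machine is in its accepting state after $d$ steps. It can be constructed in time polynomial in $m$, $q$ and $L$.*

*Proof.* Encode symbols by distinct $\lfloor b/2\rfloor$-element subsets of $b$ lines. Pass each line of the written symbol through $\lceil m/L\rceil$ one-term OR gates with total delay $m$. These deliver the symbol to be read at each step $d\ge m$.

For the first lap, use one more chain of at most $\lceil m/L\rceil$ gates, starting from $X$. Each takes the OR of its predecessor at all delays $0,\dots,\delta$, where the values $\delta$ sum to $m-1$. The result is 1 exactly for $0\le d<m$. Combine it by OR with the lines that encode the blank. Since all codes have equal size, the AND of the lines in a code indicates that its symbol is being read.

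Store the state in binary, with one gate for each bit and one for its complement. Each such gate reads its next-state value with delay 1, and also reads $X$ if it is set in the initial state.

Split the state bits into two halves. With $O_b(\sqrt q)$ AND gates, form indicators $e_i$ for the values of the first half, and indicators $e'_j$ for the pairs (value of the second half, symbol read). Any Boolean function $f$ of state and symbol equals

$$\bigvee_j\Big(e'_j\wedge\bigvee_{i:f(i,j)=1}e_i\Big),$$

which uses $O_b(\sqrt q)$ gates. The next state, the written symbol and $Z$ require $O_b(\log q)$ such functions. ∎

For the last part of the next theorem we use the strong exponential time hypothesis (SETH). With the sparsification lemma, it says that for every $\varepsilon>0$ there are $\kappa,c$ such that $\kappa$-SAT with $\nu$ variables and at most $c\nu$ clauses cannot be solved in time $O(2^{(1-\varepsilon)\nu})$ [Impagliazzo and Paturi, 2001, Impagliazzo et al., 2001].

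**Theorem 4** *(i) For every $\varepsilon>0$, all sufficiently large $w$, and all $L\ge1$, some effect $P_{x_0}(y_0)$ is identifiable for every $n\le2^{(1-\varepsilon)wL}$ but not for $n=\infty$. Also, some query with $|T|=|S|=|C|=1$ has first unidentifiable lag at least $2^{(1-\varepsilon)wL}$.*

*(ii) Some query with $|T|=|S|=1$, $C=\emptyset$ and $L=1$ has first unidentifiable lag $2^{\Omega(\sqrt{w\log w})}$.*

*(iii) With $L$ in unary, deciding identifiability is PSPACE-complete. It is already hard for $P_{x_0}(y_0)$ with $L=1$ and $n=\infty$.*

*(iv) Under SETH, this special case cannot be decided in time $O(2^{(1-\varepsilon)w})$ for any $\varepsilon>0$.*

*Proof.* An alphabet of $2^\gamma$ digits and a few markers fits Lemma 5 with $b=\gamma+O(\log\gamma)$. Thus $\gamma/(b+1)\to1$ as $\gamma\to\infty$.

(i) Use a machine that marks one cell and treats the others as a counter in base $2^\gamma$, with the blank as zero. It adds one on each lap and accepts on overflow. It has a constant number of states and first accepts after $2^{\gamma(m-1)}$ laps.

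By Lemmas 4 and 5, width $w$ allows $m=L\lfloor(w-O_b(1))/(b+1)\rfloor$, with unused series left isolated. Choose $\gamma$ large and then $w$ large, so that $\gamma(m-1)\ge(1-\varepsilon)wL$. Both claims follow from Lemma 4.

(ii) We use cycles of prime lengths, as for unary automata [Chrobak, 1986]. Let $p_1,\dots,p_r$ be the first primes, with $r$ maximal subject to $2+\sum_ip_i\le w$. By the prime number theorem their product is $2^{\Omega(\sqrt{w\log w})}$. Take series $X,Y$. For each of these primes $p$, take series $Z^{p,j}$, indexed modulo $p$, with $Z^{p,j}_\tau\to Z^{p,j+1}_{\tau+1}$ and $Z^{p,p-1}_\tau\to Y_\tau$. Add

$$X_\tau\leftrightarrow Z^{p_1,0}_\tau\leftrightarrow\cdots\leftrightarrow Z^{p_r,0}_\tau,\qquad X_\tau\to Z^{p_r,0}_\tau.$$

In a certificate for $P_{x_0}(y_h)$, the set $H$ contains $X_0$ and its child, and hence the whole bidirected path between them. So every $Z^{p_i,0}_0$ is an ancestor of $Y_h$. Conversely, if they all are, they form a set $R$ that gives a certificate with $H=R\cup\{X_0\}$. This happens exactly when $h\equiv-1\pmod{p_1\cdots p_r}$.

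(iii) Membership is Theorem 2(iii). A polynomial-space Turing machine on a given input is simulated by a ring machine with a fixed alphabet and polynomial $m,q$. The ring machine first writes the input, which is stored in its states. It simulates a move to the left by counting $m-1$ moves to the right. Lemmas 4 and 5 reduce acceptance to unidentifiability, and PSPACE is closed under complement.

(iv) Given a $\kappa$-CNF formula with $\nu$ variables and $O(\nu)$ clauses, let a ring machine enumerate assignments, stored with $\gamma$ bits per cell. It first writes a start marker and a separator after every $\lceil\sqrt\nu\rceil$ cells, using $O(\nu)$ states. To read a literal, it waits for the marker, counts separators, and then counts cells. This takes $O(\sqrt\nu)$ states per occurrence of a literal. It accepts if all clauses hold, and otherwise increments the assignment.

Thus $m=\nu/\gamma+O(\sqrt\nu)$ and $q=O(\nu^{3/2})$. Lemmas 4 and 5 give a graph of width $(b+1)\nu/\gamma+o(\nu)$ in which the effect is unidentifiable exactly when the formula is satisfiable. For large $\gamma$, an $O(2^{(1-\varepsilon)w})$ test would solve all these instances in time $O(2^{(1-\varepsilon/2)\nu})$, for every $\kappa$ and $c$. This contradicts SETH. ∎

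## 8 Conclusion and Future Research

In periodic graphs, identifiability of conditional causal effects can be decided with polylogarithmic dependence on the horizon, even with sustained actions and conditioning on an unbounded history. The exponent in our bound on the relevant past is optimal, and under SETH so is the exponent in Theorem 2(ii). Conditioning changes the behavior at long lags: a single conditioning variable can raise the first unidentifiable lag from subexponential to exponential in $wL$.

Several questions remain. Can the time $2^{(1+o(1))k}$ be combined with polylogarithmic dependence on $h$? What are the exact constants in the exponents of Theorem 3? When does Eq. (2) have a description of size polylogarithmic in the horizon?
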